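# How Many Strong Causes Can an Effect Have? Sharp Limits for Chancy Causal Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how much causal strength can bear on one effect in a finite acyclic causal Bayes net. The main assumption is that each candidate cause is a propositional variable whose chance, given its direct causes, lies between δ and 1−δ. The causes may influence each other and interact in any way. There are three groups of results. (1) The squared strengths of the causes, on Eells' difference measure, share a budget that does not grow with the network. Only a single causal path exhausts it, and a network that nearly exhausts it has nearly the strengths of a path. (2) I find the asymptotically exact maximal number of causes above a small threshold, for every regular difference-making measure, and the corresponding number for risk ratios when the effect is rare. (3) If chances are bounded only conditional on observed variables, and δ < 1/2, a family of confounding graphs guarantees a finite budget if and only if its connected components have bounded size.

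## 1 Introduction

Since Mill (1843), it has been a commonplace that every event has a multitude of causes. Scientists nevertheless look for the few that matter, and they grow suspicious when one outcome is said to respond strongly to hundreds of different manipulations. If this suspicion is justified, a theory of causal strength should explain why.

Existing theories mostly treat one cause at a time. Fitelson and Hitchcock (2011) survey the probabilistic measures. Sprenger (2016) places them in an interventionist framework and characterizes Eells' (1991) difference measure with the requirement that strength multiply along a single path (see also Sprenger, 2018). He leaves open how this measure behaves in complicated networks, how the theory extends to other kinds of variables, and how strength relates to normality.

In statistics, Tosh et al. (2025) call the suspicion the *piranha problem*. They bound the correlations, regression coefficients and mutual informations between many variables and one outcome. Their bounds concern association, and they weaken as the explanatory variables become dependent. For independent causes, sharp results are known from the analysis of Boolean functions (O'Donnell, 2014). But the causes of an effect typically cause each other.

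I show that the strengths of interventions obey a bound with no dependence term. It suffices that each cause is somewhat chancy. The central result identifies the networks that reach the bound: they are Sprenger's single paths. This characterization is stable, with constants that depend neither on the size of the network nor on the level of chance.

Section 2 states the assumptions and the bound. Section 3 characterizes the extremal networks. Section 4 counts strong causes under different measures, and Section 5 admits hidden common causes. Section 6 takes stock. The proofs are collected at the end.

## 2 The Basic Axioms and the Budget Result

**Axiom I (Domain):** The model is a causal Bayes net on a finite directed acyclic graph, and each variable has finitely many values. An intervention replaces the mechanism of its target by a constant and leaves the other mechanisms unchanged (Pearl, 2000).

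Fix an ordering of the variables in which parents precede children. Let $C_1,\dots,C_n$ be some of the propositional variables, listed in this order and coded by 0 and 1. I call them the *candidates*.

**Axiom II (Chance):** For a given $\delta\in(0,1/2]$, every candidate satisfies
$$\delta\le p(C_i=1\mid \text{parents of }C_i)\le 1-\delta$$
for all values of its parents.

The other variables may be deterministic or unobserved, and they may mediate or confound the candidates. Some assumption of this kind is needed, since every link in a deterministic chain has maximal strength.

For a propositional effect $E$, write
$$b=p(E),\qquad p_i=p(E\mid do(C_i=1)),\qquad q_i=p(E\mid do(C_i=0)),\qquad \eta_i=p_i-q_i .$$
Thus $\eta_i$ is Eells' measure of the total effect of $C_i$. The effect may itself be a candidate, with strength 1. Throughout,
$$\sigma^2=\delta(1-\delta),\qquad \theta=1-2\delta,\qquad\text{so that}\quad 4\sigma^2=1-\theta^2 .$$

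The first result also covers real-valued effects and interactions. For a real function $Y$ of the variables and a nonempty set $A$ of candidates, define the factorial contrast
$$\eta_A(Y)=\sum_{c\in\{0,1\}^A}(-1)^{\#\{i:\,c_i=0\}}\;\mathbb E[Y\mid do(C_A=c)].$$
For a singleton this is the average causal effect. For a pair it is the difference that one intervention makes to the effect of the other.

**Theorem 1 (Budget)** *Under Axioms I and II,*
$$\sum_{A\ne\emptyset}\sigma^{2|A|}\,\eta_A(Y)^2\le \operatorname{Var}Y .$$
*In particular, for a propositional effect,*
$$\sum_{i=1}^n\eta_i^2\le\frac{b(1-b)}{\delta(1-\delta)}. \tag{1}$$

Suppose that $\delta=0.1$. Then at most 69 candidates can each make a difference of 20 percentage points to an event. At most 44 can each shift a quantity by half its standard deviation. More generally, among $n$ candidates at most $n/(4\sigma^2\varepsilon^2)$ ordered pairs are related with absolute strength $\varepsilon$ or more, however dense the graph.

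The use of interventions is essential. Let a fair coin determine $E$, and let each candidate copy the coin with error probability $\delta$. Then $p(E\mid C_i)-p(E\mid\neg C_i)=\theta$ for every $i$, whatever $n$ is. Statistical relevance has no budget.

## 3 The Single-Path Theorem

Which networks make full use of the budget? Say that $E$ is *produced along a single path* if there is a subsequence of the candidates such that, after suitably relabeling their values, the following hold with probability one:

- the first member has a constant chance, $\delta$ or $1-\delta$, given its parents;
- each later member has chance $1-\delta$, given its parents, of agreeing with the preceding member;
- $E$ agrees with the last member.

Strength multiplies along such a path. Read backward from $E$, the strengths are $1,\theta,\theta^2,\dots$

In an arbitrary network, define the *share* of a candidate and the *unspent budget* by
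$$w_i=4\sigma^2\eta_i^2,\qquad \Delta=4b(1-b)-\sum_iw_i\ \ge 0 .$$
Let $\mathcal F_i$ denote the values of all variables up to and including $C_i$. From now on, $K$ stands for an absolute constant, which may change between occurrences.

**Theorem 2 (Single Path)** *Assume Axioms I and II, and let $0<b<1$.*

*(a) Equality holds in (1) if and only if $E$ is produced along a single path.*

*(b) In every case,*
$$\sum_i w_i\;\mathbb E\Big[\big(p(E\mid\mathcal F_i)-\tfrac12-\eta_i(C_i-\tfrac12)\big)^2\Big]\le K\Delta .$$

*(c) There is a possibly empty sequence of indices $i_0>i_1>\cdots$ such that, with $\rho_{i_j}=\theta^j$ and $\rho_i=0$ for all other $i$,*
$$\sigma^2\sum_i(\eta_i^2-\rho_i^2)^2\le K\Delta .$$

Suppose that $\Delta$ is small compared with $b(1-b)$. Part (b) says that a typical cause, drawn according to its share, nearly screens off its entire past from the effect. Part (c) says that the squared strengths are close to those of a single path.

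Sprenger requires multiplicativity once a single path is given. Theorem 2 supports an inference in the other direction. Given $\delta$, the base rate of $E$ and the results of intervening on one variable at a time can show that there is such a path.

For $\delta=1/2$ the candidates are independent fair coins and the path shrinks to one variable. This is the setting of the theorem of Friedgut, Kalai and Naor (2002); see Filmus (2016) for biased coins. For $\delta<1/2$, dependence between causes creates extremal networks of every length.

## 4 The Counting Theorems

A path spends most of the budget on causes close to the effect. To maximize the number of causes above a low threshold, the budget must be spread evenly. Then only part of it can be spent.

Call a measure $f(p_i,q_i)$ *regular at $b$* if, near $(b,b)$, it is continuously differentiable and vanishes on the diagonal, and if $\lambda=\partial_1f(b,b)>0$. In Sprenger's scaling, the measures of Eells, Lewis, Cheng and Good are regular, with $\lambda$ equal to $1$, $1/(2b)$, $1/(1-b)$ and $1/(2-2b)$ respectively. Let $\varphi_b$ be the standard normal density at the point whose upper tail has probability $b$.

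**Theorem 3 (Number of Causes)** *Fix $b\in(0,1)$ and a measure $f$ that is regular at $b$. Let $N(\varepsilon)$ be the largest number of candidates with $|f(p_i,q_i)|\ge\varepsilon$ in any model that satisfies Axioms I and II and has $p(E)=b$. As $\varepsilon\to0$, uniformly in $\delta$,*
$$N(\varepsilon)\sim\frac{\lambda^2\varphi_b^2}{\delta(1-\delta)\,\varepsilon^2}.$$
*Independent causes with a threshold mechanism attain this rate. Moreover, every such model satisfies*
$$\sigma^2\sum_i\eta_i^2\le\varphi_b^2+K\max_i|\eta_i|^{1/2}. \tag{2}$$

For $b=1/2$, very weak causes can therefore spend only about $2/\pi$ of the budget. Asymptotically, no arrangement of mediators improves on independence, and the choice of measure enters only through $\lambda$.

Ratio measures behave differently when the effect is rare. Let $r_i=\max(p_i/q_i,\;q_i/p_i)$, and define
$$\delta_r=\frac{\delta}{\delta+(1-\delta)r},\qquad D(r)=\delta_r\log\frac{\delta_r}{\delta}+(1-\delta_r)\log\frac{1-\delta_r}{1-\delta},$$
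with $D(\infty)=-\log(1-\delta)$.

**Theorem 4 (Risk Ratios)** *Under Axioms I and II, if $b>0$, then*
$$\sum_iD(r_i)\le\log(1/b).$$
*For fixed $\delta$ and $1<r<\infty$, the largest possible number of candidates with $r_i\ge r$ is asymptotic to $\log(1/b)/D(r)$ as $b\to0$.*

An effect with many large risk ratios must thus be exponentially rare. This covers Lewis' measure. Applied to $\neg E$, it covers the measures of Cheng and Good.

For categorical causes there is an exact answer. Let each $C_i$ now have two designated values, and let $\eta_i$ be the difference between the probabilities of $E$ under the two corresponding interventions. Let $S_m$ be a sum of $m$ independent variables that equal $1,-1,0$ with probabilities $\delta,\delta,1-2\delta$.

**Theorem 5 (Categorical Causes)** *Assume Axiom I. If each designated value has chance at least $\delta$ for all values of the parents, then*
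$$\frac1n\sum_i|\eta_i|\le p\big(S_{n-1}\in\{0,1\}\big).$$
*For every $n$ and $\delta\le 1/2$, there is such a model in which every $\eta_i$ equals the right-hand side.*

The maximal number of categorical causes of strength at least $\varepsilon$ is therefore the largest $n$ with $p(S_{n-1}\in\{0,1\})\ge\varepsilon$. The same probability occurs in Kanter's (1976) work on concentration functions.

## 5 Hidden Common Causes

Axiom II conditions on all direct causes, including hidden ones. Someone who thinks that hidden common causes leave no room for chance will reject it. I therefore return to propositional candidates and consider a condition that can be checked from frequencies.

**Axiom II′ (Observable Chance):** For all $i$ and all values of the earlier candidates,
$$\delta\le p(C_i=1\mid C_1,\dots,C_{i-1})\le1-\delta .$$

In this section, the model consists of the candidates, the effect, and mutually independent hidden variables without parents. The effect either is a candidate or has no children and only candidates as parents. Mechanisms may be deterministic. The *confounding graph* joins two candidates when they share a hidden parent.

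**Theorem 6 (Hidden Common Causes)** *Consider models of this kind that satisfy Axioms I and II′.*

*(a) If every component of the confounding graph has at most $k$ vertices, then*
$$\sum_i\eta_i^2\le4\,\delta^{-k}\,b(1-b).$$

*(b) The order $\delta^{-k}$ is sharp. There is such a model with $\lfloor\delta^{-k}\rfloor$ candidates of strength at least $1/(2e)$.*

*(c) Every graph with a component of $k$ vertices is the confounding graph of a model with $k$ candidates of strength at least $\theta(1-\delta)$.*

*In (b) and (c), the candidates are probabilistically independent in the absence of intervention.*

Fix $\delta<1/2$ and leave the arrows between candidates unrestricted. By (a) and (c), a family of confounding graphs guarantees a uniform bound on $\sum_i\eta_i^2$ exactly when its components have bounded size. Part (a) does not require the strengths to be identifiable from observation. Parts (b) and (c) show that bounds on association need not carry over to interventions, even for causes that look independent.

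## 6 Discussion

In acyclic networks of chancy causes, strong causes are scarce. Table 1 summarizes the laws.

| Setting | Quantity | Limit | Extremal model |
|---|---|---|---|
| Axiom II | sum of squared strengths | $b(1-b)/\sigma^2$ | single path |
| Axiom II, $\varepsilon\to0$ | number above $\varepsilon$ | $\sim\lambda^2\varphi_b^2/(\sigma\varepsilon)^2$ | threshold |
| Axiom II, $b\to0$ | number with risk ratio $\ge r$ | $\sim\log(1/b)/D(r)$ | threshold |
| Categorical causes | mean absolute strength | $p(S_{n-1}\in\{0,1\})$ | threshold |
| Axiom II′, components of size $\le k$ | sum of squared strengths | order $\delta^{-k}$ | see Theorem 6(b) |

*Table 1: Limits on the causes of a single effect.*

The results bear on Sprenger's question about normality. Conditions that are almost always present, such as oxygen for a fire, correspond to a tiny $\delta$, and very many of them can be strong. Strong causes that vary by chance must be few. This gives a reason for concentrating on actual difference-makers (Waters, 2007) without building norms into the measure.

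Three questions remain. First, does Axiom II imply that any $m$ candidates satisfy $\sum_i\eta_i^2\le1+\theta^2+\dots+\theta^{2(m-1)}$? This would make the path extremal for every number of causes. I conjecture that it does, but have no proof. Second, what replaces the budget for sustained interventions in systems with feedback? Third, how much smaller is $N(\varepsilon)$ when every variable is chancy and has few parents?

## Proofs of the Theorems

The following notation is used for Theorems 1–4. Let $\mathcal F_i^-$ denote the variables strictly before $C_i$, and put
$$P_i=p(C_i=1\mid\mathcal F_i^-),\qquad v_i=P_i(1-P_i),\qquad \omega_i=\sigma^2/v_i,$$
$$\xi_i=\frac{C_i}{P_i}-\frac{1-C_i}{1-P_i}=\frac{C_i-P_i}{v_i}.$$
By the Markov condition and Axiom II, $P_i\in[\delta,1-\delta]$. Hence
$$\mathbb E[\xi_i\mid\mathcal F_i^-]=0,\qquad \sigma^2\,\mathbb E[\xi_i^2\mid\mathcal F_i^-]=\omega_i\le1,\qquad|\xi_i|\le\sigma^{-2}. \tag{3}$$
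The distribution under $do(C_A=c)$ has density $\prod_{i\in A}\mathbf 1(C_i=c_i)/p(c_i\mid\mathcal F_i^-)$ with respect to the original distribution. Therefore
$$\eta_A(Y)=\mathbb E[Y\xi_A],\qquad\text{where }\xi_A=\prod_{i\in A}\xi_i. \tag{4}$$
These are the weights of Horvitz and Thompson (1952). Their martingale property is standard in sequential experiments (e.g., Bojinov and Shephard, 2019).

### Proof of Theorem 1 (Budget)

We first show by induction on $n$ that every $Z=\sum_Aa_A\sigma^{|A|}\xi_A$ satisfies $\mathbb EZ^2\le\sum_Aa_A^2$. The case $n=0$ is trivial. Write $Z=Z'+\sigma\xi_nZ''$, where $Z'$ and $Z''$ have the same form and involve only $\xi_1,\dots,\xi_{n-1}$. By (3),
$$\mathbb EZ^2=\mathbb E[Z'^2]+\mathbb E[\omega_nZ''^2]\le\mathbb E[Z'^2]+\mathbb E[Z''^2],$$
which completes the induction.

Now take $a_\emptyset=0$ and $a_A=\sigma^{|A|}\eta_A(Y)$ otherwise. Then $\mathbb EZ=0$. By (4) and the Cauchy–Schwarz inequality,
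$$\sum_Aa_A^2=\operatorname{Cov}(Y,Z)\le(\operatorname{Var}Y)^{1/2}\Big(\sum_Aa_A^2\Big)^{1/2}.\qquad\square$$

### Proof of Theorem 2 (Single Path)

We approximate the effect by a martingale and compute the variance of its square. The extremal martingale has a deterministic absolute value, like those studied by Protter and Sharpe (1979).

Put $Y=2\cdot\mathbf 1_E-1$, $X_i=2C_i-1$ and $m_i=2P_i-1$. Let $\mu_0=\mathbb EY$ and $\mu_i=\mathbb E[Y\mid\mathcal F_i]$. Then $\Delta=1-\mu_0^2-\sum_iw_i$, and both $\Delta$ and $\sum_iw_i$ lie in $[0,1]$.

*Step 1: the approximation.* Define
$$M_i=\mu_0+\sum_{j\le i}2\sigma^2\eta_j\xi_j=\mu_0+\sum_{j\le i}\omega_j\eta_j(X_j-m_j).$$
The $j$th increment has conditional variance $w_j\omega_j$, and its covariance with $Y$ is $w_j$. Let $R=Y-M_n$ and $L=\sum_iw_i(1-\omega_i)\in[0,1]$. Expanding the square gives
$$\mathbb ER^2+\mathbb EL=\Delta. \tag{5}$$

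*Step 2: $\mathbb ER^4\le K\Delta$.* Reveal all variables of the model in order, and let $d_t$ be the resulting martingale differences of $R$. The differences of $Y$ and of $M_n$ are each at most 2 in absolute value, so $|d_t|\le4$. At every stage, $Y$ and $M_n$ have conditional variance at most 1. So the conditional expectation of $\sum_{s>t}d_s^2$ at stage $t$ is at most 4. It follows that
$$\mathbb E\Big(\sum_td_t^2\Big)^2\le2\sum_t\mathbb E\Big[d_t^2\sum_{s\ge t}d_s^2\Big]\le40\,\mathbb ER^2 .$$
Since $\mathbb ER=0$, Burkholder's (1973) square function inequality gives $\mathbb ER^4\le K\,\mathbb E(\sum_td_t^2)^2$. The claim follows from (5).

*Step 3: the variance of the square.* Write $M_i=B_i+\omega_i\eta_iX_i$, where $B_i=M_{i-1}-\omega_i\eta_im_i$ is determined by $\mathcal F_i^-$. The process $M_i^2-\sum_{j\le i}w_j\omega_j$ is a martingale. Since $X_i^2=1$, its $i$th increment is $2\omega_i\eta_iB_i(X_i-m_i)$, with conditional variance $4w_i\omega_iB_i^2$. Its final value differs from $M_n^2-1+L$ by a constant. Also $M_n^2-1=R^2-2YR$, since $Y^2=1$. Consequently,
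$$4\sum_iw_i\,\mathbb E[\omega_iB_i^2]\le\mathbb E\big(R^2-2YR+L\big)^2\le K\Delta. \tag{6}$$

*Step 4: part (b).* We have $|\mu_i-\eta_iX_i|\le2$ and
$$\mu_i-\eta_iX_i=(\mu_i-M_i)+B_i-(1-\omega_i)\eta_iX_i .$$
Using the bound with weight $1-\omega_i$ and the identity with weight $\omega_i$, we obtain
$$(\mu_i-\eta_iX_i)^2\le7(1-\omega_i)+3(\mu_i-M_i)^2+3\omega_iB_i^2 .$$
Here $\mu_i-M_i=\mathbb E[R\mid\mathcal F_i]$, so its second moment is at most $\Delta$. By (5) and (6),
$$\sum_iw_i\,\mathbb E(\mu_i-\eta_iX_i)^2\le K\Delta. \tag{7}$$
This is (b), up to a factor 4.

*Step 5: part (a).* Suppose that $\Delta=0$. Consider the candidates with $\eta_i\neq0$; there is at least one, since $0<b<1$. Relabel their values so that $\eta_i>0$. By (5) and (7), almost surely $Y=M_n$, and each of these candidates satisfies $\omega_i=1$ and $M_i=\eta_iX_i$. Thus $|m_i|=\theta$, and conditioning on $\mathcal F_i^-$ gives $M_{i-1}=\eta_im_i$.

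For the first of these candidates, $\eta_im_i=\mu_0$, so $m_i$ is constant. For a later one with predecessor $C_j$, we get $\eta_im_i=\eta_jX_j$, so $m_i=\theta X_j$. For the last, $Y=\eta_iX_i$, so $Y=X_i$. These are the three conditions for a single path.

Conversely, suppose that $E$ is produced along a path with $\ell$ members. Conditioning backward gives $\mu_i=\theta^jX_i$ for the member $j$ places before the last, and $|\mu_0|=\theta^\ell$. By (4), that member has strength $\theta^j$. The shares of the members add up to $1-\theta^{2\ell}=1-\mu_0^2$, so $\Delta=0$.

*Step 6: part (c).* Let $T_i=\mu_0^2+\sum_{j\le i}w_j$. Applying Theorem 1 and (4) to $\mu_i$ and to $Y-\mu_i$ gives
$$\operatorname{Var}\mu_i\ge\sum_{j\le i}w_j,\qquad 1-\mathbb E\mu_i^2\ge\sum_{j>i}w_j .$$
Hence $T_i\le\mathbb E\mu_i^2\le T_i+\Delta$. The triangle inequality in $L^2$ and (7) now yield
$$\sum_iw_i\big(|\eta_i|-\sqrt{T_i}\big)^2\le K\Delta. \tag{8}$$

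Put $\kappa=4\sigma^2=1-\theta^2$. Call $i$ *major* if $\eta_i^2>T_i/4$, and *minor* otherwise. For minor $i$ we have $(|\eta_i|-\sqrt{T_i})^2\ge T_i/4$. So (8) gives $\sum_{\rm minor}w_iT_i\le K\Delta$. With $W=\sum_{\rm minor}w_i$, this implies
$$\kappa\sum_{\rm minor}\eta_i^4\le K\Delta,\qquad W^2\le2\sum_{\rm minor}w_iT_i\le K\Delta. \tag{9}$$

List the major indices as $i_0>i_1>\cdots$, and set $t_j=T_{i_j}$ and $u_j=\eta_{i_j}^2-t_j$. For major $i$ we have $|\eta_i|+\sqrt{T_i}\le3|\eta_i|$. So (8) gives
$$\kappa\sum_ju_j^2\le K\Delta. \tag{10}$$

Let $W_0$ be the total share of the minor indices after $i_0$, and $W_{j+1}$ that of those between $i_{j+1}$ and $i_j$. Then
$$t_0=1-\Delta-W_0,\qquad t_{j+1}=\theta^2t_j-\kappa u_j-W_{j+1}.$$
Solving the recursion,
$$\theta^{2j}-t_j=\theta^{2j}\Delta+\sum_{l\le j}\theta^{2(j-l)}W_l+\sum_{l<j}\kappa\theta^{2(j-1-l)}u_l .$$
The sequence $(\theta^{2j})$ has $\ell^2$-norm at most $\kappa^{-1/2}$, and $(\kappa\theta^{2j})$ has $\ell^1$-norm 1. By Young's convolution inequality,
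$$\Big(\sum_j(t_j-\theta^{2j})^2\Big)^{1/2}\le\kappa^{-1/2}(\Delta+W)+\Big(\sum_ju_j^2\Big)^{1/2}.$$
Since $\eta_{i_j}^2-\theta^{2j}=u_j+(t_j-\theta^{2j})$, part (c) follows from (9) and (10). □

### Proof of Theorem 3 (Number of Causes)

For independent fair causes, (2) is a form of the $2/\pi$ theorem of Khot et al. (2007). We use Lindeberg's replacement method. Convexity takes care of the variable conditional variances, as in Peng's (2019) central limit theory.

*Step 1.* Let $u\in\mathbb R^n$ be a unit vector and $\beta=\max_i|u_i|/\sigma$. We claim that
$$\sigma\sum_iu_i\eta_i\le\varphi_b+K\sqrt\beta. \tag{11}$$

Put $V_i=\sum_{j\le i}\sigma u_j\xi_j$. By (3), the $i$th increment has conditional mean 0, conditional variance at most $u_i^2$, and absolute value at most $\beta$.

Let $G,G_1,\dots,G_n$ be independent standard normal variables, and choose $c$ with $p(G>c)=b$. For $s>0$ define
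$$h_i(x)=\mathbb E\Big(x+\sqrt s\,G+\sum_{j>i}u_jG_j-c\Big)_+ .$$
Each $h_i$ is convex, with $|h_i'''|\le K/s$. Taylor's formula gives
$$\mathbb E[h_i(V_i)\mid\mathcal F_i^-]\le h_i(V_{i-1})+\tfrac12u_i^2h_i''(V_{i-1})+K\beta u_i^2/s\le h_{i-1}(V_{i-1})+K\beta u_i^2/s .$$
The first inequality uses $h_i''\ge0$, and the second uses $|u_i|\le\beta$. Since $h_n(x)\ge(x-c)_+$, summing over $i$ yields
$$\mathbb E(V_n-c)_+\le h_0(0)+K\beta/s\le\mathbb E(G-c)_++s+K\beta/s .$$
By (4), the left side of (11) is $\mathbb E[\mathbf 1_EV_n]$, which is at most $\mathbb E(V_n-c)_++cb$. Finally, $\mathbb E(G-c)_++cb=\varphi_b$. The choice $s=\sqrt\beta$ proves (11).

*Step 2: inequality (2).* Let $a=\sigma\|\eta\|_2\le1/2$ and $t=\max_i|\eta_i|$. We may assume $a>0$. With $u=\eta/\|\eta\|_2$, (11) reads $a\le\varphi_b+K\sqrt{t/a}$. Multiply by $a$ and use $a\varphi_b\le(a^2+\varphi_b^2)/2$.

*Step 3: the upper bound.* The variables $C_i/P_i-1$ are martingale differences with variance at most $1/\delta$, and their covariances with $\mathbf 1_E$ are $p_i-b$. Bessel's inequality gives $\sum_i(p_i-b)^2\le1/(4\delta)$. The same holds for the $q_i$. So for $\gamma>0$, at most $1/(2\delta\gamma^2)$ candidates have $p_i$ or $q_i$ farther than $\gamma$ from $b$.

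Each remaining candidate with $|f(p_i,q_i)|\ge\varepsilon$ has $|\eta_i|\ge\varepsilon/\lambda_\gamma$, where $\lambda_\gamma\to\lambda$ as $\gamma\to0$. Suppose that there are $m$ of them. Apply (11) with $u_i=\operatorname{sign}(\eta_i)/\sqrt m$ on these candidates and $u_i=0$ elsewhere. With $x=\sigma^2m$, we obtain
$$\varepsilon\sqrt x/\lambda_\gamma\le\varphi_b+Kx^{-1/4}.$$
Letting $\varepsilon\to0$ and then $\gamma\to0$ gives $\limsup\sigma^2\varepsilon^2N(\varepsilon)\le\lambda^2\varphi_b^2$, uniformly in $\delta$.

*Step 4: the lower bound.* Take $n$ independent candidates, each with probability $\delta$. Let $E$ occur when their sum exceeds a threshold, and randomize at the threshold so that $p(E)=b$. All strengths have a common value $\eta$. By (4), $\sigma\sqrt n\,\eta=\mathbb E[\mathbf 1_EV]$, where $V$ is the standardized sum.

As $\sigma^2n\to\infty$, $V$ tends in distribution to $G$, and it is uniformly integrable. Hence $\sigma\sqrt n\,\eta\to\varphi_b$. Moreover $b=\delta p_i+(1-\delta)q_i$, so $p_i,q_i\to b$ and $f(p_i,q_i)\sim\lambda\eta$. For fixed $\gamma\in(0,1)$, choose $n$ with $\sigma^2n\sim(1-\gamma)\lambda^2\varphi_b^2/\varepsilon^2$. For small $\varepsilon$, all $n$ candidates then reach the threshold $\varepsilon$. □

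### Proof of Theorem 4 (Risk Ratios)

The exponential moment argument follows the pattern of the level-one inequality for independent variables (Talagrand, 1996; O'Donnell, 2014).

Relabel values so that $p_i\ge q_i$. For finite $r\ge1$, define $\tau\ge0$ by $\tau/(1-\delta)+\tau r/\delta=\log r$, and put
$$\zeta_i=\tau\Big(\frac{C_i}{P_i}-r\,\frac{1-C_i}{1-P_i}\Big),\qquad g(P)=Pe^{\tau/P}+(1-P)e^{-\tau r/(1-P)} .$$
Then $\mathbb E[e^{\zeta_i}\mid\mathcal F_i^-]=g(P_i)$. We claim that $g\le e^{-D(r)}$ on $[\delta,1-\delta]$.

At $P=1-\delta$, tilting by $e^{\zeta_i}$ gives the value $C_i=0$ the probability $\delta_r$. Under the tilted distribution, $\zeta_i$ has mean zero. Hence $D(r)=-\log g(1-\delta)$.

Since $g$ is convex, it remains to show that $g(\delta)\le g(1-\delta)$. With $J(y)=\int_{-r}^1e^{sy}\,ds$, we have
$$g(1-\delta)-g(\delta)=\tau\big[J(\tau/(1-\delta))-J(\tau/\delta)\big].$$
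For $0\le y\le\tau/\delta$ we have $ry\le\log r$, and so $(1+r)y\le2\log r$. Therefore
$$J'(y)=\int_0^1s\big(e^{sy}-r^2e^{-sry}\big)\,ds\le0,$$
which proves the claim.

Now define each $\zeta_i$ with its own finite $r_i'\in[1,r_i]$. Then $\mathbb E[\mathbf 1_E\zeta_i]=\tau_i(p_i-r_i'q_i)\ge0$. Jensen's inequality conditional on $E$, followed by successive conditioning, gives
$$b\le\mathbb E\big[\mathbf 1_Ee^{\sum_i\zeta_i}\big]\le\mathbb E\,e^{\sum_i\zeta_i}\le e^{-\sum_iD(r_i')} .$$
Letting $r_i'\to r_i$ proves the inequality. The upper bound on the number of candidates follows because $D$ is increasing.

For sharpness, take $n$ independent candidates, each false with probability $\delta$. Let $E$ occur when at most $m=\lfloor\delta_rn\rfloor$ are false. If $B$ is binomial with parameters $n-1$ and $\delta$, then $p_i=p(B\le m)$ and $q_i=p(B\le m-1)$. For $1\le j\le m$,
$$\frac{p(B=j)}{p(B=j-1)}=\frac{(n-j)\delta}{j(1-\delta)}\ge r,$$
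so $p_i\ge rq_i$. By Stirling's formula, $p(E)=e^{-nD(r)+o(n)}$. Conjoining $E$ with an independent coin gives any smaller positive base rate and preserves the ratios. □

### Proof of Theorem 5 (Categorical Causes)

Order the designated values so that $\eta_i\ge0$. Let $Z_1,\dots,Z_n$ be independent and equal to $1,-1,0$ with probabilities $\delta,\delta,1-2\delta$, and let $S_n$ be their sum.

We can run the mechanism of $C_i$ as follows. If $Z_i=1$, it returns the first designated value. If $Z_i=-1$, it returns the second. If $Z_i=0$, it samples from the remaining probability mass, given the parents. Conditioning on $Z_i=\pm1$ is then the same as intervening on $C_i$. Thus $\eta_i=\mathbb E[\mathbf 1_EZ_i]/\delta$, and
$$\sum_i\eta_i=\frac{\mathbb E[\mathbf 1_ES_n]}{\delta}\le\frac{\mathbb E[\mathbf 1(S_n>0)\,S_n]}{\delta}=n\big[p(S_{n-1}>-1)-p(S_{n-1}>1)\big].$$
The last bracket equals $p(S_{n-1}\in\{0,1\})$. If $C_i=Z_i$ and $E$ is the event $S_n>0$, equality holds and all strengths are equal. □

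### Proof of Theorem 6 (Hidden Common Causes)

*(a)* We use the factorization into confounded components of Tian and Pearl (2002). For a component $A$ and an assignment $x$ to the candidates, let
$$Q_A^j(x)=\mathbb E_U\prod_{l\in A,\ l\le j}p(x_l\mid x_1,\dots,x_{l-1},U),$$
where $U$ collects the hidden variables. Different components depend on independent hidden variables. So $p(x_1,\dots,x_j)=\prod_AQ_A^j(x)$, and for $j\in A$,
$$Q_A^j(x)/Q_A^{j-1}(x)=p(x_j\mid x_1,\dots,x_{j-1})\ge\delta .$$

An intervention $do(C_i=c)$ with $i\in A$ changes only the factor $Q_A^n$. The new factor is at most $\mathbf 1(x_i=c)\,Q_A^{i-1}(x)$. Let $F_{i,c}$ be the ratio of the new factor to the old one. It is the density of the intervened distribution of the candidates, and
$$\mathbb EF_{i,c}=1,\qquad 0\le F_{i,c}\le\delta^{-k_i}\,\mathbf 1(C_i=c),\qquad\text{where }k_i=\#\{l\in A:l\ge i\}.$$
If $i$ and $j$ lie in different components, then $F_{i,c}F_{j,c'}$ is the density under the joint intervention, so it also has mean 1.

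Put $\chi_i=F_{i,1}-F_{i,0}$. These variables have mean zero and are orthogonal across components. They satisfy $\mathbb E\chi_i^2\le2\delta^{-k_i}$ and $\mathbb E[\mathbf 1_E\chi_i]=\eta_i$. Within a component,
$$\sum_{i\in A}\mathbb E\chi_i^2\le2\sum_{l=1}^k\delta^{-l}\le4\delta^{-k}.$$
The Cauchy–Schwarz inequality within each component gives $\mathbb E(\sum_i\eta_i\chi_i)^2\le4\delta^{-k}\sum_i\eta_i^2$. Since $\sum_i\eta_i^2=\operatorname{Cov}(\mathbf 1_E,\sum_i\eta_i\chi_i)$, a second application proves (a).

*(b)* Take $m=\lfloor\delta^{-k}\rfloor$ independent blocks of $k$ candidates. Each block has a hidden variable $U$ that is true with probability $\delta$. The first candidate of the block copies $U$. If this candidate is true while $U$ is false, all the others in the block are true. Otherwise they are independently true with probability $\delta$. Let $E$ say that some block is entirely true.

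Without intervention, all candidates are independent with probability $\delta$. Setting the first candidate of a block to 1 makes that block entirely true with probability at least $1-\delta$. Setting it to 0 makes this impossible. Its strength is therefore at least $(1-\delta)(1-\delta^k)^{m-1}\ge1/(2e)$.

*(c)* Choose a rooted spanning tree of the component, and direct its edges toward the root. For each vertex $v$ other than the root, introduce a hidden variable $U_v$ that is true with probability $\delta$. It is a parent of $C_v$ and of the successor of $C_v$ in the tree.

Call a vertex *alerted* if one of its immediate predecessors $u$ in the tree has $C_u\ne U_u$. A non-root $C_v$ equals $1-U_v$ if alerted, and $U_v$ otherwise. The root is true if alerted, and true with probability $\delta$ otherwise. Let $E$ be the root. Candidates outside the component are independent with probability $\delta$. The remaining edges of the graph receive hidden variables that the mechanisms ignore.

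Without intervention, no vertex is alerted, so the candidates are independent with probability $\delta$. An intervention that makes $C_v\ne U_v$ alerts every vertex on the way to the root and makes $E$ true. This happens with probability $1-\delta$ under $do(C_v=1)$ and with probability $\delta$ under $do(C_v=0)$. So each non-root vertex of the component has strength $(1-2\delta)(1-\delta)$, and the root has strength 1. □
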